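# The Minimal Output Feedback Settling Time of Generic Linearized Two-lane Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how quickly outlet sensing and two outlet speed limits can remove congestion waves from the linearized two-lane Aw–Rascle–Zhang (ARZ) model. Let $\tau_1,\tau_2$ be the round-trip times of waves in the two congested lanes. We assume that the dispersion polynomial is irreducible, which holds for almost all model parameters. We prove that the infimal settling time over all causal controllers with a well-posed closed loop is exactly $\tau_1+\tau_2$. This is less than two thirds of the time obtained by Yu and Krstic. When $\tau_1\ne\tau_2$, it is also less than $2\max(\tau_1,\tau_2)$, the sum of the minimal times of exact observability and exact controllability. No well-posed linear time-invariant controller goes below that sum. Our controllers are time-periodic and achieve any time larger than $\tau_1+\tau_2$. One version settles every initial state from exact measurements. A second, nonlinear version settles any prescribed ball of initial states in that time and satisfies a Hölder estimate with respect to sensor noise.

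## 1 Introduction

Stop-and-go waves in congested traffic are commonly described by the ARZ model [3], [14], a pair of hyperbolic partial differential equations for density and velocity. On a two-lane road there is one pair per lane, and lane changing couples the pairs. Yu and Krstic [13] stabilized the linearization of this system with two variable speed limits (VSLs) and two density sensors, all at the outlet. Their main theorem gives convergence in a finite time $t_{\rm out}$, the time of a backstepping observer plus that of a backstepping controller. It is phrased in the original traffic variables, but its proof concerns the linearized system, which is also our subject.

Let $a_i$ and $b_i$ be the downstream and upstream transit times in lane $i$, so that $a_1>a_2$ and $b_1<b_2$. Put $\tau_i=a_i+b_i$, $\tau_-=\min_i\tau_i$ and $\tau_+=\max_i\tau_i$. Then $t_{\rm out}=\tau_1+\tau_2+a_1+b_2$.

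Faster designs follow from the general theory of hyperbolic systems. The construction in [13] rests on [7]. Auriol and Di Meglio [2] reduced the times of the controller and of an anti-collocated observer to $a_1+b_2$ each. Strecker, Aamo and Cantoni [12] treated semilinear systems with collocated sensing. After the work of Coron and Nguyen [5], Hu and Olive [8] found the minimal time of exact controllability, which here is $\tau_+$; see also the survey [9]. By duality, the minimal time of exact observability is also $\tau_+$. Observing first and steering afterwards therefore works in any time above $2\tau_+$. To our knowledge this is the best output feedback bound that the literature yields. For finite-dimensional deadbeat control, the optimality of such a separated design is studied in [1].

The contribution of this paper is the exact infimal time,

$$T^\star=\tau_1+\tau_2\ \le\ 2\tau_+\ <\ 2(a_1+b_2)\ <\ t_{\rm out},$$

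for the linearized model under a generic irreducibility assumption. Theorem 5 achieves every $T>T^\star$, globally with exact measurements and on any prescribed ball with a noise bound. Theorem 8 shows that no admissible causal controller does better, even for small smooth data. Theorem 9 shows that well-posed linear time-invariant controllers need at least $2\tau_+$.

The design leaves part of the state unestimated. A nonreflecting boundary law lets sharp waves leave the segment, and only a smooth remainder stays behind. Because the lanes are coupled, this remainder can be estimated stably after the shorter round trip. It is then cancelled during the longer one.

We use several classical tools: nonreflecting boundary conditions [6], an internal model of the plant, Ivanov's quasi-solutions [10] and harmonic measure. Irreducibility of a dispersion relation has also been used for unique continuation in spectral theory [11].

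Section 2 states the problem. Section 3 constructs the nonreflecting law, and Section 4 the estimator and output feedback. Section 5 proves the lower bounds. Section 6 evaluates the times for the example of [13].

## 2 Problem Statement

### 2.1 Two-lane model and steady states

Lane 1 is the slow lane and lane 2 the fast lane. For $\{i,j\}=\{1,2\}$ and $x\in[0,L]$, the model in velocity form is

$$
\begin{aligned}
\partial_t\rho_i+\partial_x(\rho_iv_i)&=\frac{\rho_j}{T_j}-\frac{\rho_i}{T_i},\\
\partial_tv_i+\big(v_i-\gamma p(\rho_i)\big)\partial_xv_i&=\frac{\rho_j(v_j-v_i)}{\rho_iT_j}+\frac{v_m-p(\rho_i)-v_i}{T_i^e},
\end{aligned}
$$

where $p(\rho)=v_m(\rho/\rho_m)^\gamma$. The inlet fluxes are constant, and the VSLs set $v_i(L,t)=v_i^\star+U_i(t)$.

A uniform steady state satisfies $\rho_1^\star/T_1=\rho_2^\star/T_2$ and $v_i^\star=v_m-p(\rho_i^\star)+(T_i^e/T_i)(v_j^\star-v_i^\star)$. Write

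$$\epsilon_i=v_i^\star,\quad P_i=\gamma p(\rho_i^\star),\quad \mu_i=P_i-\epsilon_i,\quad \alpha_i=1/T_i,\quad \beta_i=1/T_i^e .$$

With $\Gamma=1+T_1^e/T_1+T_2^e/T_2$, the steady state relations give

$$\epsilon_2-\epsilon_1=\frac{p(\rho_1^\star)-p(\rho_2^\star)}{\Gamma},\qquad \mu_1-\mu_2=(1+\gamma\Gamma)(\epsilon_2-\epsilon_1).\tag{1}$$

Throughout, $T_1>T_2$ and both lanes are congested, meaning $\epsilon_i,\mu_i>0$. By (1), the speeds are then ordered as in [13]:

$$-\mu_1<-\mu_2<0<\epsilon_1<\epsilon_2 .\tag{2}$$

The transit times are $a_i=L/\epsilon_i$ and $b_i=L/\mu_i$.

### 2.2 Linearized model and control objective

Let $\tilde\rho_i,\tilde v_i$ be the deviations from the steady state and let $\tilde w_i=P_i\tilde\rho_i/\rho_i^\star+\tilde v_i$. The linearized system for $u=(\tilde w_1,\tilde w_2,\tilde v_1,\tilde v_2)^\top$ is

$$
\begin{gathered}
u_t+\Lambda u_x=Au,\qquad Bu(0,t)=0,\qquad u(\cdot,0)=u_0,\\
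\tilde v(L,t)=U(t),\qquad Y(t)=\tilde w(L,t).
\end{gathered}\tag{3}
$$

Here $\Lambda={\rm diag}(\Lambda_k)={\rm diag}(\epsilon_1,\epsilon_2,-\mu_1,-\mu_2)$, $B=[\,I\ \ {-K}\,]$ and $K={\rm diag}(-\mu_i/\epsilon_i)$. As in [13], the output $Y$ is computed from the outlet densities and $U$. For $j\neq i$, the entries of the four $2\times2$ blocks of $A$ are

$$
\begin{aligned}
a^{ww}_{ii}&=-\beta_i-\alpha_i(\mu_i+\epsilon_j)/P_i, & a^{ww}_{ij}&=\alpha_i(\mu_i+\epsilon_j)/P_j,\\
a^{wv}_{ii}&=\alpha_i(\epsilon_j-\epsilon_i)/P_i, & a^{wv}_{ij}&=\alpha_i(\mu_j-\mu_i)/P_j,\\
a^{vw}_{ii}&=-\beta_i-\alpha_i(\epsilon_j-\epsilon_i)/P_i, & a^{vw}_{ij}&=\alpha_i(\epsilon_j-\epsilon_i)/P_j,\\
a^{vv}_{ii}&=-\alpha_i+\alpha_i(\epsilon_j-\epsilon_i)/P_i, & a^{vv}_{ij}&=\alpha_i(\mu_j+\epsilon_i)/P_j .
\end{aligned}
$$

These values are used only in Lemma 1 and Section 6. The other proofs apply to any real $A$ and any invertible diagonal $K$, given (2) and Assumption A below.

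System (3) is well posed in $X=L^2(0,L;\mathbb R^4)$ for inputs in $L^2_{\rm loc}$ [4], [9]. We write

$$u(t)=S(t)u_0+\Phi_tU,\qquad Y=\Psi u_0+GU,$$

and let $\Psi_tu_0$ be the restriction of $\Psi u_0$ to $(0,t)$. The operators $\Phi_t$ and $\Psi_t$ are bounded. The operator $G$ is causal, and its transfer function $\hat G$ is bounded on a right half-plane. Norms of states and signals are $L^2$ norms, and spaces are complexified when needed.

We use one controllability result. By [8, Theorem 1.9], a system of the form (3) with distinct speeds and invertible diagonal $K$ is exactly controllable in every time larger than its longest round-trip time, whatever $A$ is. The adjoint system has the same form and the same round-trip times. Hence

$$\Phi_t\ \text{is onto and}\ \Psi_t\ \text{is bounded below for every } t>\tau_+ .\tag{4}$$

A *controller* is a map $\mathcal K:Y\mapsto U$ on $L^2_{\rm loc}([0,\infty);\mathbb R^2)$ such that $U|_{(0,t)}$ depends only on $Y|_{(0,t)}$. It may be nonlinear, time-varying or discontinuous. It is *admissible* if the equation $U=\mathcal K(\Psi u_0+GU)$ has exactly one solution on $(0,t)$ for every $u_0$ and $t$. It *settles $u_0$ in time $T$* if $u(t)=0$ for all $t\ge T$.

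### 2.3 A generic coupling condition

**Assumption A.** The polynomial $\Delta(s,\lambda)=\det(sI+\lambda\Lambda-A)$ is irreducible over $\mathbb C$.

The assumption can be checked using the four numbers

$$g_k=\sum_{l\ne k}\frac{A_{kl}A_{lk}}{\Lambda_l-\Lambda_k}.$$

**Lemma 1.** *Assumption A holds if*

$$g_1g_2g_3g_4(g_1+g_2)(g_1+g_3)(g_1+g_4)\ne0.\tag{5}$$

*Condition (5) holds on an open subset of full measure of the congested parameters $(\gamma,v_m,\rho_m,\rho_1^\star,T_1,T_2,T_1^e,T_2^e)$ with $T_1>T_2$.*

**Proof.** By second-order perturbation of simple eigenvalues, the roots of $\Delta(\cdot,\lambda)$ for large $\lambda$ are

$$s_k(\lambda)=-\Lambda_k\lambda+A_{kk}+g_k/\lambda+O(\lambda^{-2}).$$

Since $\Delta$ is monic in $s$, a proper factor can be taken monic in $s$, of degree 1, 2 or 3. The sum of its roots is a polynomial in $\lambda$, so the corresponding $g_k$ sum to zero. As $g_1+\dots+g_4=0$, condition (5) excludes this.

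The left side of (5) is a quotient of real-analytic functions on the connected set of positive parameters with $T_1>T_2$. Its denominator does not vanish at congested parameters. It therefore suffices to find one congested point where (5) holds.

Fix a congested point with $T_2=T_1$ and $\beta_1\neq\beta_2$, and let $T_2\uparrow T_1$. Then $d=\epsilon_2-\epsilon_1\downarrow0$, $\alpha_i\to\alpha$, $P_i\to P$ and, by (1), $(\mu_1-\mu_2)/d\to\kappa>1$. The entries of $A$ give

$$d\,(g_1,g_2,g_3,g_4)\to\alpha^2\Big(1,-1,\frac1\kappa,-\frac1\kappa\Big),\qquad \frac{g_1+g_2}{d}\to\frac{\alpha(\beta_1-\beta_2)}{P^2}.$$

Thus (5) holds for small $d>0$. ∎

## 3 Nonreflecting Control Design with VSLs

### 3.1 Modal coordinates

A hat denotes the Laplace transform in time. Set

$$H(s)=\Lambda^{-1}(A-sI),\qquad z(t)=u(L,t)=\binom{Y(t)}{U(t)} .$$

Then $\hat u_x=H\hat u+\Lambda^{-1}u_0$, and the inlet condition becomes

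$$Be^{-LH(s)}\hat z(s)=f(s),\qquad f(s):=B\int_0^Le^{-xH(s)}\Lambda^{-1}u_0(x)\,dx .\tag{6}$$

The function $f$ is entire, takes values in $\mathbb C^2$ and is linear in $u_0$.

The matrix $H(s)/s$ tends to $-\Lambda^{-1}$, whose eigenvalues are simple. Choose $R_0\geq 1/L$ large. On a neighborhood of $E=\{|s|\ge R_0\}$, the matrix $H$ then has distinct holomorphic eigenvalues, with right and left eigenvectors, satisfying

$$\lambda_k=\frac{A_{kk}-s}{\Lambda_k}+O(s^{-1}),\qquad r_k=e_k+O(s^{-1}),\qquad \ell_k=e_k^\top+O(s^{-1}).\tag{7}$$

We normalize by $e_k^\top r_k=1$ and $\ell_kr_l=\delta_{kl}$, so that $e^{xH}=\sum_ke^{x\lambda_k}r_k\ell_k$. On $E$, up to constant factors,

$$|e^{-L\lambda_k(s)}|\asymp e^{-d_k\operatorname{Re}s},\qquad (d_1,d_2,d_3,d_4)=(-a_1,-a_2,b_1,b_2).\tag{8}$$

By (2), $d_1<d_2<0<d_3<d_4$.

Put $c_k=Br_k$, $C_w=[c_1\ c_2]$ and $C_v=[c_3\ c_4]$. These matrices tend to $I$ and $-K$. After enlarging $R_0$, they and their inverses are bounded on $E$. We also have

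$$f=\sum_kc_kF_k,\qquad |F_k(s)|\le C\|u_0\|\max(1,e^{-d_k\operatorname{Re}s}),\tag{9}$$

where $F_k=\int_0^Le^{-x\lambda_k}\ell_k\Lambda^{-1}u_0\,dx$.

Under Assumption A, the curve $\Delta=0$ defines a connected compact Riemann surface. The map $s$ has degree four on it, with four distinct points over infinity. Let $\Sigma$ be the surface without these points. Both $s$ and $\lambda$ are holomorphic on $\Sigma$. Over $E$ it consists of four sheets, and on sheet $k$

$$\lambda=\lambda_k(s),\qquad \operatorname{adj}(\lambda I-H)=\prod_{l\ne k}(\lambda_k-\lambda_l)\;r_k\ell_k .\tag{10}$$

Let $g$ be holomorphic near $E$. We say that $g$ *starts after $a$* if $|g(s)|\le C|s|^Ne^{-a\operatorname{Re}s}$ on $E\cap\{\operatorname{Re}s\ge0\}$ for some $C,N$. It *ends before $b$* if $|g(s)|\le C|s|^Ne^{-b\operatorname{Re}s}$ on $E\cap\{\operatorname{Re}s\le0\}$. The transform of a signal supported in $[a,b]$ has both properties.

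**Lemma 2.**

*(a) If $g$ starts after $a$ and ends before some $b<a$, then $g\equiv0$.*

*(b) Let $h$ be a Hilbert-space-valued signal whose Laplace transform converges absolutely for large $\operatorname{Re}s$ and extends holomorphically near $E$. Suppose $\|\hat h(s)\|\le C\max(1,e^{-b\operatorname{Re}s})$ on $E$, with $b\ge0$. Then, for almost every $t>b$,*

$$h(t)=\frac1{2\pi i}\oint_{|s|=R_0}e^{st}\hat h(s)\,ds .$$

**Proof.** (a) The function $e^{(a+b)s/2}g(s)$ is polynomially bounded, hence meromorphic at infinity. It decays exponentially along the real axis, so it is zero.

(b) Apply Laplace inversion to $\hat h/s^2$, the transform of the second primitive of $h$. For $t>b$ the integrand is $O(|s|^{-2})$ to the left of the inversion line. Deform the line to the circle and differentiate twice. ∎

### 3.2 Nonreflecting law

Let $D=Be^{-LH}\binom I0$ and $E_w={\rm diag}(e^{L\lambda_1},e^{L\lambda_2})$. By (7) and (8),

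$$E_wC_w^{-1}D=I+O(|s|^{-1})\qquad\text{on } E\cap\{\operatorname{Re}s\ge0\}.$$

After enlarging $R_0$ once more, $D^{-1}$ is bounded on this set. Taking $U=0$ in (6) gives

$$D\,\widehat{\Psi u_0}=f .\tag{11}$$

Define

$$\hat q=[\,0\ \ I\,]\,[r_1\ r_2]\,E_wC_w^{-1}D .\tag{12}$$

This function is $O(|s|^{-1})$ for $\operatorname{Re}s\ge R_0$ and real for real $s$. By the Paley–Wiener theorem it is the transform of a real kernel $q\in L^2_{\rm loc}$.

**Lemma 3.** *Let $T>a_1+b_2$. Let $\mathcal Ru_0$ be the state at time $T$ produced by $u_0$ and the input $U=q*\Psi u_0$. Then*

$$\|\mathcal Ru_0\|\le C\max_{|s|=R_0}|f(s)| .$$

**Proof.** The vector $[r_1\ r_2]E_wC_w^{-1}f$ solves (6). By (11) and (12), its lower half is $\hat U$. Since $D$ is invertible, this vector equals $\hat z$. In particular $\ell_3\hat z=\ell_4\hat z=0$, so no upstream mode enters at the outlet.

The modal amplitudes $y_k=\ell_k\hat u$ are therefore

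$$
\begin{aligned}
y_k(x)&=-\int_x^Le^{(x-\xi)\lambda_k}\ell_k\Lambda^{-1}u_0(\xi)\,d\xi, && k=3,4,\\
y_k(x)&=e^{x\lambda_k}y_k(0)+\int_0^xe^{(x-\xi)\lambda_k}\ell_k\Lambda^{-1}u_0(\xi)\,d\xi, && k=1,2,
\end{aligned}
$$

with $(y_1,y_2)^\top(0)=-C_w^{-1}C_v\,(y_3,y_4)^\top(0)$. Hence $\hat u$ extends holomorphically near $E$, and

$$\|\hat u(\cdot,s)\|\le C\|u_0\|\max(1,e^{-(a_1+b_2)\operatorname{Re}s}).$$

Integrating from the outlet also gives

$$\hat u(x,s)=e^{xH}[r_1\ r_2]C_w^{-1}f-\int_x^Le^{(x-\xi)H}\Lambda^{-1}u_0(\xi)\,d\xi ,$$

and the last term is entire. Lemma 2(b) and the continuity of $u$ in time yield

$$(\mathcal Ru_0)(x)=\frac1{2\pi i}\oint_{|s|=R_0}e^{sT}e^{xH}[r_1\ r_2]C_w^{-1}f\,ds .$$

The estimate follows. ∎

## 4 Collocated Estimation and Output Feedback Control

### 4.1 Estimation after the shorter round trip

By Lemma 3, the controller only needs to know $f$ on a fixed circle. This information is available before the system is exactly observable.

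**Lemma 4.** *Let Assumption A hold, and let $\sigma>\tau_-$ and $0<\theta<1/4$. Then*

$$\max_{|s|=R_0}|f(s)|\le C\,\|\Psi_\sigma u_0\|^{\theta}\,\|u_0\|^{1-\theta}\qquad\text{for all }u_0\in X.\tag{13}$$

*Moreover, $\Psi_\sigma$ is injective.*

**Proof.** Normalize $\|u_0\|=1$ and put $\eta=\|\Psi_\sigma u_0\|$. Constants below do not depend on $u_0$ or on the integer $N$.

*Step 1: a filtered output.* Choose $j$ with $\tau_j=\tau_-$. Let $k=4$ if $j=1$, and $k=1$ if $j=2$. In both cases $d_l\in[-a_j,b_j]$ for all $l\ne k$. Define

$$m(s)=e^{-a_js}\det[f(s),c_k(s)] .$$

The term $F_k$ in (9) drops out of the determinant, so

$$|m(s)|\le C\max(1,e^{-\tau_-\operatorname{Re}s})\qquad\text{on }E.\tag{14}$$

By (11), for large $\operatorname{Re}s$,

$$m=\Big(e^{-a_js}\sum_{l\ne k}\det[c_l,c_k]\,e^{-L\lambda_l}\ell_l\tbinom I0\Big)\widehat{\Psi u_0}.$$

The factor in parentheses is bounded for $\operatorname{Re}s\ge R_0$. It therefore defines a causal operator that is bounded on $L^2(0,\sigma)$. Thus $m=\hat h$ for a signal $h$ with $\|h\|_{L^2(0,\sigma)}\le C\eta$.

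By (14) and Lemma 2(b), for almost every $t>\tau_-$,

$$h(t)=\sum_{n\ge0}h_n\frac{(t-\sigma)^n}{n!},\qquad |h_n|\le CR_0^n .$$

Termwise integration and analytic continuation give

$$m(s)=\int_0^\sigma e^{-st}h(t)\,dt+e^{-\sigma s}\sum_{n\ge0}\frac{h_n}{s^{n+1}},\qquad |s|>R_0 .\tag{15}$$

*Step 2: smallness on one sheet.* Let $N\ge2R_0$ be an integer with $\eta\le N^{-N}$. On $(\tau_-,\sigma)$, the polynomial $\sum_{n<N}h_n(t-\sigma)^n/n!$ differs from $h$ by at most $C^N/N!$. Its $L^2$ norm on that interval is therefore at most $C^NN^{-N}$.

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $N$ are at most $C^N$ times its $L^2$ norm on a fixed interval. Hence

$$|h_n|\le n!\,C^NN^{-N}\le N^nC^NN^{-N}\qquad(n<N).$$

Insert this in (15), and use $|h_n|\le CR_0^n$ for $n\ge N$. We obtain

$$|m(s)|\le C^NN^{-N}\qquad\text{for }|s|=N.\tag{16}$$

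*Step 3: propagation to the other sheets.* Define a holomorphic row vector $\Theta$ on $\Sigma$ by

$$\Theta\,\xi=\det\big[f(s),\,B\operatorname{adj}(\lambda I-H(s))\,\xi\big],\qquad \xi\in\mathbb C^4 .$$

By (10), $|\Theta|\asymp|s|^3|\det[f,c_l]|$ on sheet $l$. The boundary of $\Sigma_N=\{|s|<N\}\subset\Sigma$ consists of four circles. On all of them $|\Theta|\le C^N$. On the circle in sheet $k$, (16) gives $|\Theta|\le C^NN^{-N}$.

Let $\omega_N$ be harmonic on $\Sigma_N$, equal to 1 on that circle and to 0 on the other three. Since $\log|\Theta|$ is subharmonic,

$$|\Theta|\le C^NN^{-N\omega_N}\qquad\text{on }\Sigma_N.\tag{17}$$

We claim that $\omega_N\to1/4$ locally uniformly. As $0\le\omega_N\le1$, every subsequence has a further subsequence converging locally uniformly to a bounded harmonic function on $\Sigma$. The limit extends across the four punctures to a connected compact surface, so it is constant.

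To identify the constant, sum $\omega_N$ over each fiber of $s$, with multiplicity. The sum is continuous on the disc $|s|\le N$ and harmonic inside it away from finitely many points, hence harmonic throughout. Its boundary value is 1, so it is identically 1. The constant is therefore $1/4$.

Fix $\theta'\in(\theta,1/4)$. Apply (17) on the circles $|s|=R_0$ in sheets 1 and 2, and use the invertibility of $C_w$. There is $N_0$ such that

$$\max_{|s|=R_0}|f|\le C^NN^{-\theta'N}\le C'(N+1)^{-\theta(N+1)}$$

whenever $N\ge N_0$ and $\eta\le N^{-N}$.

If $0<\eta\le N_0^{-N_0}$, the largest such $N$ gives (13). If $\eta=0$, let $N\to\infty$. For $\eta>N_0^{-N_0}$, (13) follows from (9).

Finally, suppose $\Psi_\sigma u_0=0$. Then $f\equiv0$ by (13), so $\Psi u_0=0$ by (11), and $u_0=0$ by (4). ∎

### 4.2 Output feedback controller

Fix $T>T^\star$ and define

$$t_\pm=\tau_\pm+\tfrac12(T-T^\star),\qquad T_p=2t_+ .$$

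Then $T=t_-+t_+\le T_p$ and $T>a_1+b_2$. Lemmas 3 and 4 give

$$\|\mathcal R\phi\|\le C\|\Psi_{t_-}\phi\|^\theta\|\phi\|^{1-\theta}\qquad(\phi\in X).\tag{18}$$

By (4), $\mathcal W=\Phi_{t_+}^*(\Phi_{t_+}\Phi_{t_+}^*)^{-1}$ is a bounded right inverse of $\Phi_{t_+}$. We extend each signal $\mathcal W\phi$ by zero outside $(0,t_+)$.

The controller receives $Y+n$, where $n$ is sensor noise. It runs a copy of the plant from the zero state and forms

$$\zeta=Y+n-GU .$$

Whatever the input is, $\zeta=\Psi u_0+n$. For a design radius $0<M<\infty$, the controller computes an early and a late estimate of $u_0$:

$$u^-=\operatorname*{argmin}_{\|\phi\|\le M}\|\Psi_{t_-}\phi-\zeta\|_{L^2(0,t_-)},\qquad u^+=(\Psi_{t_+}^*\Psi_{t_+})^{-1}\Psi_{t_+}^*\zeta .\tag{19}$$

The image of the ball under $\Psi_{t_-}$ is closed and convex, and $\Psi_{t_-}$ is injective. So $u^-$ exists and is unique. For $M=\infty$, let $u^-$ solve $\Psi_{t_-}u^-=\zeta$ if a solution exists, and put $u^-=0$ otherwise.

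On $[0,T_p)$ the control law is

$$
\begin{aligned}
U(t)={}&\mathbf 1_{t<T}\,(q*\zeta)(t)-(\mathcal W\mathcal Ru^-)(t-t_-)\\
&-\big(\mathcal WS(T_p-T)\mathcal R(u^+-u^-)\big)(t-t_+).
\end{aligned}\tag{20}
$$

The procedure restarts at each multiple of $T_p$. The first term is the nonreflecting law, and the second cancels its remainder. The third acts only when the two estimates disagree.

**Theorem 5.** *Consider system (3) under Assumption A. Let $T>\tau_1+\tau_2$, $0<\theta<1/4$ and $0<M\le\infty$. Then (19)–(20) defines an admissible controller, and the following hold with $C$ independent of $M$.*

*(i) Let $n=0$. Every $u_0$ with $\|u_0\|\le M$ is settled in time $T$. In particular, for $M=\infty$ every initial state is settled in time $T$. For any $M$, every $u_0\in X$ is settled in time $T_p$, and*

$$\sup_{t\ge0}\|u(t)\|+\|U\|_{L^2(0,\infty)}\le C\|u_0\| .$$

*(ii) Let $M<\infty$, and put*

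$$\nu=\sup_{l\ge0}\|n\|_{L^2(lT_p,(l+1)T_p)},\qquad e(\nu)=\nu+M^{1-\theta}\nu^\theta .$$

*Then $\|u(t)\|\le C\|u_0\|+Ce(\nu)$ for all $t\geq0$, and $\|u(t)\|\le Ce(\nu)$ for $t\ge T_p$. If $\|u_0\|\le M$, the last bound holds for all $t\ge T$.*

**Proof.** Since $\hat q\hat G=O(|s|^{-1})$ on a right half-plane, the map $U\mapsto U+q*GU$ has a bounded causal inverse on $L^2(0,T)$. The second term of (20) starts at $t_-$ and uses only earlier data. The same is true of the third term at $t_+$. Thus (20) determines $U$ causally from the measurement, one interval at a time. In closed loop $\zeta$ does not depend on $U$, so the closed-loop solution exists and is unique.

The initial state and the first two terms of (20) produce at time $T$ the state

$$\mathcal R(u_0-u^-)+\Phi_T(q*n).\tag{21}$$

These two terms vanish after $T$. Adding the effect of the third term gives

$$u(T_p)=S(T_p-T)\big[\mathcal R(u_0-u^+)+\Phi_T(q*n)\big].$$

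By (4), $\|u^+-u_0\|\le C\nu$. Hence, for every $u_0$,

$$\|u(T_p)\|\le C\nu .\tag{22}$$

Suppose $n=0$ and $\|u_0\|\le M$. Then $u^-=u^+=u_0$. The third term of (20) and the state (21) vanish, so $u=0$ on $[T,T_p]$. If instead $\|u_0\|>M$, then $\|u^-\|\le\|u_0\|$, and $u(T_p)=0$ by (22). In both cases (20) is bounded by $C\|u_0\|$, and all later periods have zero state and input. This proves (i).

Now let $M<\infty$ and $\|u_0\|\le M$. Projection onto a closed convex set is nonexpansive, so $\|\Psi_{t_-}(u^--u_0)\|\le\nu$. Also $\|u^--u_0\|\le2M$. By (18),

$$\|\mathcal R(u^--u_0)\|\le CM^{1-\theta}\nu^\theta .$$

Both (21) and the third term of (20) are then bounded by $Ce(\nu)$. Hence $\|u(t)\|\le Ce(\nu)$ on $[T,T_p]$.

For arbitrary $u_0$ we have $\|\mathcal Ru^-\|\le C\|u_0\|+Ce(\nu)$. Inside the ball this follows from the last estimate, and outside it from $\|u^-\|\le\|u_0\|$. Therefore $\|u(t)\|\le C\|u_0\|+Ce(\nu)$ on the first period. By (22), every later period starts from a state of norm at most $C\nu$. Applying the same bound on each period proves (ii). ∎

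## 5 Lower Bounds on the Settling Time

### 5.1 Undetected states and a trace identity

We first show that a sufficiently large family of states produces no output before the shorter round trip. The comparison with the uncoupled system follows an idea used in [8].

**Lemma 6.** *Let $0<t_0<\tau_-$. There are two real smooth states in $\ker\Psi_{t_0}$ whose functions $f^{(1)},f^{(2)}$ from (6) satisfy $\det[f^{(1)},f^{(2)}]\not\equiv0$.*

**Proof.** Fix $t_1\in(t_0,\tau_-)$. A superscript $\circ$ refers to the system in which $A$ is replaced by its diagonal.

By characteristics, $Y_i^\circ(t)$ is a nonvanishing exponential factor times $\tilde w_i(L-\epsilon_it,0)$ for $t<a_i$. For $a_i<t<\tau_i$, it is such a factor times $\tilde v_i(\mu_i(t-a_i),0)$. Hence $\Psi^\circ_{t_1}$ is onto. For small $\delta>0$, it annihilates all states with $\tilde w=0$ and $\tilde v$ supported in $(L-\delta,L)$.

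On a vertical line far to the right, (7) gives $e^{-xH}-e^{-xH^\circ}=O(|s|^{-1})$ uniformly in $x$. The inverses of $D$ and $D^\circ$ are bounded there. By (11), the map $u_0\mapsto\widehat{\Psi u_0}(s)-\widehat{\Psi^\circ u_0}(s)$ has norm $O(|s|^{-1})$ on that line. Plancherel's theorem shows that $\Psi_{t_1}-\Psi_{t_1}^\circ$ is Hilbert–Schmidt. As a compact perturbation of a surjection, $\Psi_{t_1}$ has closed range.

For $k=3,4$ and large $N$, put

$$\phi_N^k(x)=\Lambda_k\,e^{x\lambda_k(iN)}\,\mathbf 1_{(L-\delta,L)}(x)\,e_k .$$

These states lie in $\ker\Psi^\circ_{t_1}$ and tend weakly to zero. Hence $\Psi_{t_1}\phi_N^k\to0$. Since the range is closed, their distance to $\ker\Psi_{t_1}$ tends to zero.

The maps $u_0\mapsto f(iN)$ are uniformly bounded, and by (7) their values at $\phi_N^k$ tend to $\delta Be_k$. Project $\phi_N^3$ and $\phi_N^4$ onto $\ker\Psi_{t_1}$. The determinant of the resulting two vectors $f(iN)$ tends to $\delta^2\det K\ne0$. Fix $N$ for which it is nonzero. By bilinearity, it is also nonzero for some choice of real or imaginary parts of the two states.

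Finally, $S(t)$ maps $\ker\Psi_{t_1}$ into $\ker\Psi_{t_0}$ for $0\le t\le t_1-t_0$. Average each of the two orbits against a smooth approximate identity supported inside this interval. The averages lie in the domain of every power of the generator, so they are smooth. They converge to the original states in $X$, so the determinant remains nonzero. ∎

Both lower bounds rest on the following obstruction.

**Lemma 7.** *Let Assumption A hold. Let $J$ be a $4\times2$ matrix, meromorphic on $\mathbb C$, with $Be^{-LH}J=I$. On $E$ define $\chi_{lk}=e^{-L\lambda_l}\ell_lJc_k$. Then no $\chi_{kk}$ is identically $0$ or identically $1$.*

**Proof.** By (10), the meromorphic matrix

$$\Pi=\frac{\operatorname{adj}(\lambda I-H)}{\operatorname{tr}\operatorname{adj}(\lambda I-H)}$$

on $\Sigma$ equals $r_k\ell_k$ on sheet $k$. The four functions $\chi_{kk}$ are thus the branches of one meromorphic function, $\operatorname{tr}(B\Pi e^{-LH}J)$. Their sum is $\operatorname{tr}(Be^{-LH}J)=2$. Since $\Sigma$ is connected, if one branch is constant then all four equal that constant, which must be $1/2$. ∎

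### 5.2 Arbitrary causal controllers

**Theorem 8.** *Consider system (3) under Assumption A. Suppose that, for some $\varepsilon>0$, an admissible controller settles in time $T$ every smooth $u_0$ with $\|u_0\|_{L^\infty}\le\varepsilon$. Then $T\ge\tau_1+\tau_2$. Consequently, the infimal output feedback settling time, for small data or for all data, is*

$$T^\star=\frac L{v_1^\star}+\frac L{v_2^\star}+\frac L{\gamma p(\rho_1^\star)-v_1^\star}+\frac L{\gamma p(\rho_2^\star)-v_2^\star}.$$

**Proof.** Suppose $T<T^\star$. Increasing $T$ if necessary, assume $T\ge\tau_+$. Choose $0<t_0<\tau_-$ so close to $\tau_-$ that $T<t_0+\tau_+$. If $\tau_-=\tau_2$, also require $t_0>b_2$.

Let $u_0$ be either state from Lemma 6, scaled to be small. Since $\Psi_{t_0}u_0=0$, the closed-loop equations for $u_0$ and for the zero state coincide on $(0,t_0)$. By admissibility, the inputs and outputs coincide there too.

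Subtract the two closed-loop solutions. The difference solves (3) with initial state $u_0$, and its outlet trace $z$ is supported in $[t_0,T]$. Put $p_k=e^{-L\lambda_k}\ell_k\hat z$. By (6),

$$c_1p_1+c_2p_2+c_3p_3+c_4p_4=f .\tag{23}$$

By (8), $p_k$ starts after $t_0+d_k$ and ends before $T+d_k$. By (9), $f$ ends before $b_2$.

Using both states, define

$$J=[\hat z^{(1)}\ \hat z^{(2)}]\,[f^{(1)}\ f^{(2)}]^{-1}.$$

This matrix satisfies the hypotheses of Lemma 7.

*Case $\tau_2\ge\tau_1$.* Solve (23) for $(p_3,p_4)$ using $C_v^{-1}$. This shows that $p_4$ ends before $\max(b_2,T-a_2)$, which is less than $t_0+b_2$. But $p_4$ starts after $t_0+b_2$, so $p_4\equiv0$ by Lemma 2(a). As this holds for both states, $\chi_{44}\equiv0$. This contradicts Lemma 7.

*Case $\tau_1>\tau_2$.* By (23),

$$\det[f-c_1p_1,\,c_2]=\det[c_3p_3+c_4p_4,\,c_2].$$

The right side starts after $t_0+b_1$. The left side ends before $\max(b_2,T-a_1)$, which is less than $t_0+b_1$. Both sides therefore vanish, and $p_1=\det[f,c_2]/\det[c_1,c_2]$ for both states. It follows that

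$$e^{-L\lambda_1}\ell_1J\xi=\frac{\det[\xi,c_2]}{\det[c_1,c_2]}\qquad(\xi\in\mathbb C^2).$$

Taking $\xi=c_1$ gives $\chi_{11}\equiv1$, again contradicting Lemma 7.

Hence $T\ge T^\star$. Theorem 5 gives the matching upper bound. ∎

### 5.3 Linear time-invariant controllers

A *well-posed linear time-invariant controller* is a law $\hat U=\hat{\mathcal K}(s)\hat Y$ for which $\hat{\mathcal K}$ and $(I-\hat G\hat{\mathcal K})^{-1}$ are holomorphic and bounded on a right half-plane. Its state may be infinite-dimensional, as in an observer-based design started from the zero estimate.

**Theorem 9.** *Consider system (3) under Assumption A. If a well-posed linear time-invariant controller settles every $u_0\in X$ in time $T$, then $T\ge2\max(\tau_1,\tau_2)$.*

**Proof.** By (11), on a right half-plane $\hat z=Jf$, where

$$J=\binom I{\hat{\mathcal K}}(I-\hat G\hat{\mathcal K})^{-1}D^{-1}.$$

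The trace $z$ is supported in $[0,T]$, and well-posedness gives $\|z\|\le C\|u_0\|$. Thus $\hat z$ is entire and

$$|\hat z(s)|\le C\|u_0\|\max(1,e^{-T\operatorname{Re}s}).\tag{24}$$

By linearity this also holds for complex states.

For any $s_0\in\mathbb C$, the state $\Lambda e^{xH(s_0)}\xi$ has $f(s_0)=LB\xi$. So two states can be chosen whose values $f(s_0)$ are independent. It follows that $J$ extends to an entire function, with $\hat z=Jf$ and $Be^{-LH}J=I$ on $\mathbb C$.

For fixed $s\in E$, take

$$u_0(x)=\Lambda r_k(s)\,e^{(x-L)\lambda_k(s)}\,\mathbf 1_{(L-1/|s|,\,L)}(x).$$

Its norm is bounded uniformly in $s$, and $f(s)=|s|^{-1}e^{-L\lambda_k(s)}c_k(s)$. By (24) and (8), $Jc_k$ starts after $-d_k$ and ends before $T-d_k$. Hence $\chi_{lk}$ starts after $d_l-d_k$ and ends before $T+d_l-d_k$. The identity $Be^{-LH}J=I$ also gives

$$\sum_lc_l\chi_{lk}=c_k .\tag{25}$$

Suppose $T<2\tau_2$. The vector $Jc_4$ is a combination of $Jc_1$ and $Jc_2$ with bounded coefficients, so it starts after $a_2$. Thus $\chi_{44}$ starts after $\tau_2$. On the other hand, $\chi_{14}$ and $\chi_{24}$ end before $T-\tau_2$. Solving (25) with $C_v^{-1}$ shows that $\chi_{44}$ ends before $\max(0,T-\tau_2)<\tau_2$. Lemma 2(a) gives $\chi_{44}\equiv0$, contradicting Lemma 7.

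Suppose $T<2\tau_1$. The vector $Jc_1$ is a combination of $Jc_3$ and $Jc_4$ with bounded coefficients, so it ends before $T-b_1$. Thus $\chi_{11}-1$ ends before $\max(0,T-\tau_1)<\tau_1$. On the other hand, $\chi_{31}$ and $\chi_{41}$ start after $\tau_1$. Solving (25) with $C_w^{-1}$ shows that $\chi_{11}-1$ starts after $\tau_1$. Hence $\chi_{11}\equiv1$, which also contradicts Lemma 7. ∎

## 6 Numerical Comparison

The example in [13] has $L=1$ km, $(\epsilon_1,\epsilon_2)=(32,40)$ km/h, $(T_1,T_2)=(50,25)$ s and $(T_1^e,T_2^e)=(200,100)$ s. The upstream speeds are not tabulated there. We recover them from the reported controller time $a_1+b_1+b_2=260$ s and observer time $a_1+a_2+b_2=310$ s. This gives

$$(a_1,a_2,b_1,b_2)=(112.5,\ 90,\ 40,\ 107.5)\ \text{s}.$$

With rates in units of $10^{-2}\,{\rm s}^{-1}$ and speeds in km/h,

$$(g_1,g_2,g_3,g_4)\approx(0.944,\ -0.956,\ 0.137,\ -0.125),$$

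so (5) holds. The following times are evaluated from the formulas and do not come from a simulation.

| Design or bound | Formula | Time |
|---|---|---|
| Yu and Krstic [13] | $\tau_1+\tau_2+a_1+b_2$ | 570 s |
| Controller and observer times of [2] | $2(a_1+b_2)$ | 440 s |
| Separated design from [8]; lower bound of Theorem 9 | $2\tau_+$ | 395 s |
| Infimum over admissible controllers (Theorems 5 and 8) | $\tau_1+\tau_2$ | **350 s** |

In general $a_1+b_2>T^\star/2$, so $T^\star<\frac23t_{\rm out}$.

## 7 Conclusion

For almost all congested parameters, the infimal output feedback settling time of the linearized two-lane ARZ model is the sum of its four transit times. When the two round-trip times differ, this is strictly less than the time needed for exact observation followed by exact control. It is then also out of reach of well-posed linear time-invariant controllers.

The noise bound at time $T$ requires a known bound on the initial state, and we have not estimated how the constants grow as $T$ approaches $T^\star$. It remains open whether $T^\star$ itself is attained, and whether a bounded linear time-varying controller achieves every $T>T^\star$. The reducible parameter values and the nonlinear model are not covered.
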